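\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Ne}{\mathbb{N}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vi}{\mathbf{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tn}{\mathsf{T}}

\title{\LARGE\bf Compression Is Necessary After All:\\
Characterizations of PAC Scenario Decision Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scenario decision algorithm is Probably Approximately Correct (PAC) if the risk of its decision vanishes, uniformly over distributions, as more constraints are sampled.
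Berger and Jungers showed that the classical sufficient conditions for this property, bounded compression and finite VC dimension, are not necessary, and that their necessary condition, finite dVC dimension, is not sufficient.
We give conditions that are both.
Our main result is a converse to the compression theorem for every stable permutation-invariant algorithm, with no convexity or non-degeneracy assumption.
Under any distribution, if the expected risk after $N-1$ samples is $R$, then the decision computed from $N$ samples can be reconstructed exactly from $O(NR+1)$ samples and bits on average.
Such an algorithm is therefore PAC if and only if its decisions can be compressed to sublinear average size.
The code is tuned to the distribution, and we prove that this cannot be avoided.
We then show that compression maps characterize the sample complexity $O(1/\epsilon)$, and that for constraint families closed under intersection, PAC, finite dVC dimension and bounded compression are equivalent.
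Finally, after averaging over the sample size, the dVC characterization extends to non-stable algorithms that depend only on the feasible set.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}

Many engineering decisions must respect constraints that are random and known only through data.
In \emph{scenario decision making}~\cite{CC05,CG08}, one draws $N$ constraints and computes a decision that satisfies them.
The \emph{risk} of this decision is the probability that it violates a new constraint.
The algorithm is \emph{PAC} if a sample size chosen without knowledge of the distribution makes the risk small with high confidence.

There are two standard ways to prove that an algorithm is PAC.
One is to bound the VC dimension of its range~\cite{ATC09}.
The other is to show that its decision can be recovered from a bounded number of samples~\cite{LW86,MPL15}.
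Berger and Jungers~\cite{BJ25} exhibited PAC algorithms for which the first argument fails, and others for which the second fails.
They also introduced the \emph{dVC dimension}, whose finiteness is necessary but not sufficient, and asked for a characterization of PAC algorithms.

This work gives such a characterization for algorithms that are stable and insensitive to the order of the samples.
This class contains all scenario programs with a fixed tie-breaking order, whether convex or not.
Our first contribution (Section~\ref{sec:compression}) is that \emph{these algorithms compress as well as they generalize}.
As in source coding, we consider schemes that are lossless on every input and measure their average size.
If $C_\Prob(N)$ is the best average size and $R_\Prob(N)$ the expected risk under a distribution $\Prob$, then
\[
C_\Prob(N)\leq 64\,N R_\Prob(N-1)+24
\]
for every algorithm in the class, every $\Prob$ and every $N\geq1$.
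It follows that PAC is equivalent to $\sup_\Prob C_\Prob(N)=o(N)$.
We also construct a PAC scenario program for which no single scheme has sublinear average size under all distributions.

Our second contribution (Section~\ref{sec:dvc}) determines what the conditions of~\cite{BJ25} do characterize.
A compression map exists exactly when the sample complexity is $O(1/\epsilon)$.
This happens exactly when the algorithm stays PAC if one scenario may impose several constraints jointly, and in that setting finite dVC dimension is both necessary and sufficient.
Table~\ref{tab:results} gives an overview.

\begin{table}
\centering\footnotesize
\begin{tabular}{@{}lll@{}}
\toprule
Property & Equivalent condition & Result\\
\midrule
\multicolumn{3}{@{}l}{\emph{Stable symmetric algorithms}}\\
PAC & Sublinear average compression & Thm.~\ref{thm:main}\\
$O(1/\epsilon)$ samples & Compression map & Thm.~\ref{thm:map}\\
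PAC ($\cap$) & Finite dVC dimension & Cor.~\ref{cor:closed}\\
\midrule
\multicolumn{3}{@{}l}{\emph{Algorithms depending only on the feasible set}}\\
PAC on average ($\cap$) & Finite dVC$^+$ dimension & Thm.~\ref{thm:unstable}\\
\bottomrule
\end{tabular}
\caption{The characterizations proved here.
Rows marked ($\cap$) assume a constraint family closed under intersection.}
\label{tab:results}
\end{table}

\subsection{Connections with the Literature}

The closest results in scenario theory are those of Garatti and Campi~\cite{GC22,CG23}.
Under a non-degeneracy assumption, they show that the risk is close to the fraction of samples needed to reproduce the decision.
Without that assumption, this fraction only bounds the risk from above~\cite{GC25}; see~\cite{Cal26,FL26} for recent developments.
Theorem~\ref{thm:main} supplies a converse, in expectation, that holds under arbitrary degeneracy.

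In learning theory, learnable classes have compression-based learners~\cite{MY16,DMY16}, although bounded size can be impossible with many labels~\cite{Pab24}.
These constructions build a new predictor rather than recover the output of a given algorithm.
Chernikov~\cite{Che26} does recover the least consistent concept of a well-ordered class of VC dimension $d$, with size $2^{O(d)}$, and the exponential is necessary~\cite{HS26}.
Our results make no assumption on the VC dimension.
The gap between $1/\epsilon$ and $\epsilon^{-1}\ln\epsilon^{-1}$ in Theorem~\ref{thm:map} is a single-algorithm counterpart of Hanneke's result for the family of all empirical risk minimizers~\cite{Han16}.

Our main tool is the global hypercontractivity of Keevash, Lifshitz, Long and Minzer~\cite{KLLM24}; see also~\cite{KLM23}.
Lemmas~\ref{lem:hyper} and~\ref{lem:level} are versions of their inequalities, which we prove in the form we need.
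They used this tool to sharpen Bourgain's theorem~\cite{Fri99} that an event of small influence becomes more likely once a few coordinates are fixed; see also~\cite{Hat12}.
Proposition~\ref{prop:influence} is a statement of this type for all level sets of a map at once, including level sets of probability zero.

\paragraph*{Notation}
We write $[n]=\{1,\ldots,n\}$, and $Z^*$ for the set of finite tuples over $Z$.
For $\vz\in Z^N$ and $I\subseteq[N]$, $\vz_I$ is the subtuple indexed by $I$, and $I^c=[N]\setminus I$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Scenario Decision Algorithms and Their Risk}

We use the framework of~\cite{BJ25}.
Let $X$ be a set of \emph{decisions} and $Z\subseteq2^X$ a set of \emph{constraints}.
A decision $x$ \emph{satisfies} $z$ when $x\in z$, and \emph{violates} it otherwise.
An \emph{algorithm} is a map $\Alg:Z^*\to X$.
All algorithms in this paper are \emph{consistent}, meaning that $\Alg(\vz)$ satisfies every entry of $\vz$.

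We assume that singletons of $Z$, the relation $x\in z$, and all algorithms and schemes are measurable, and that countably many measurable sets separate the points of $X$.
The last condition holds in every separable metric space.

For a distribution $\Prob$ on $Z$, the \emph{risk} of $x$ is $V_\Prob(x)=\Prob[\{z:x\notin z\}]$.
The \emph{expected risk} of $\Alg$ is
\[
R_\Prob(N)=\Exp\,V_\Prob(\Alg(\vz)),\qquad \vz\sim\Prob^N.
\]

\begin{definition}
The \emph{sample complexity} $N_\circ(\epsilon,\beta)$ is the least integer such that $\Prob^N[V_\Prob(\Alg(\vz))>\epsilon]\leq\beta$ for all $\Prob$ and all $N\geq N_\circ(\epsilon,\beta)$, or $\infty$ if there is none.
The algorithm is \emph{PAC} if this is finite for all $\epsilon,\beta\in(0,1)$.
\end{definition}

Since risks lie in $[0,1]$, $\Alg$ is PAC if and only if $\sup_\Prob R_\Prob(N)\to0$.

\subsection{Known PAC Conditions}

An algorithm admits a \emph{compression scheme of capacity $d$} if there is a map $\rho$ such that every $\vz\in Z^*$ has a subtuple $\vz_I$ with $|I|\leq d$ and $\rho(\vz_I)=\Alg(\vz)$.
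It admits a \emph{compression map of capacity $d$} if one can take $\rho=\Alg$.
Either property implies PAC~\cite{LW86}, \cite[Theorem~2]{BJ25}.

\begin{definition}[\cite{BJ25}]
A set $Z'\subseteq Z$ is \emph{shattered} by $\Alg$ if, for every tuple $\vz$ over $Z'$, the decision $\Alg(\vz)$ violates all members of $Z'$ that do not occur in $\vz$.
The \emph{dVC dimension} is the supremum of the sizes of finite shattered sets.
\end{definition}

Every PAC algorithm has finite dVC dimension~\cite[Theorem~4]{BJ25}.

\subsection{Stable Symmetric Algorithms}

\begin{definition}
An algorithm is \emph{stable} if $\Alg(\vz)\in z$ implies $\Alg(\vz,z)=\Alg(\vz)$.
It is \emph{symmetric} if permuting the input does not change the output.
\end{definition}

Minimizing a fixed cost over $\bigcap_i z_i$, with ties broken by a fixed order, gives a stable symmetric algorithm whenever the minimum exists.

\begin{lemma}\label{lem:clash}
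Let $\Alg$ be stable and symmetric.
If $\Alg(\vz)$ satisfies all entries of $\vy$, and $\Alg(\vy)$ satisfies all entries of $\vz$, then $\Alg(\vz)=\Alg(\vy)$.
In particular, $\Alg(\vz)$ depends only on the feasible set $\bigcap_i z_i$.
\end{lemma}

\begin{proof}
Appending entries one at a time gives $\Alg(\vz)=\Alg(\vz,\vy)=\Alg(\vy,\vz)=\Alg(\vy)$.
\end{proof}

For such algorithms we also write $\Alg(S)$ when $S\subseteq Z$ is a finite set.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sublinear Compression Is Necessary and Sufficient}
\label{sec:compression}

We let the size of the compressed message vary with the input, and we charge for side information.

\begin{definition}
A \emph{variable-size scheme} for $\Alg$ on $Z^N$ is a pair $(\kappa,\rho)$.
The map $\kappa$ sends $\vz$ to a \emph{message} $(\vz_I,j)$, with $I\subseteq[N]$ and $j$ a positive integer, and $\rho(\kappa(\vz))=\Alg(\vz)$ for \emph{every} $\vz\in Z^N$.
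The \emph{size} of the message is $|I|+\log_2j$.
We denote by $C_\Prob(N)$ the infimum, over all such schemes, of the expected size under $\Prob^N$.
\end{definition}

Clearly $C_\Prob(N)\leq N$, and a compression scheme of capacity $d$ gives $C_\Prob(N)\leq d$.
Our schemes come from the following quantity.

\begin{definition}
For $F:Z^N\to X$ and $\vz\in Z^N$, let $p_I(\vz)$ be the probability that the value of $F$ is unchanged when the entries of $\vz$ outside $I$ are redrawn independently from $\Prob$.
The \emph{resampling complexity} of $F$ at $\vz$ is
\[
\ell_F(\vz)=\min_{I\subseteq[N]}\Big\{|I|+\log_2\frac1{p_I(\vz)}\Big\}\in[0,N].
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $\Alg$ be stable and symmetric.
For every $\Prob$ and every $N\geq1$,
\begin{equation}\label{eq:main}
\begin{split}
\max\{NR_\Prob(N),\,C_\Prob(N)\}&\leq\Exp\,\ell_\Alg\\
&\leq64NR_\Prob(N-1)+24.
\end{split}
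\end{equation}
Conversely, with $c=(C_\Prob(N)+1)/N$,
\begin{equation}\label{eq:lw}
R_\Prob(N)\leq c\,(3+\ln(1/c)).
\end{equation}
Consequently, $\Alg$ is PAC if and only if $\sup_\Prob C_\Prob(N)=o(N)$.
\end{theorem}

Inequality~\eqref{eq:lw} is the Littlestone--Warmuth bound in expectation; the new content is~\eqref{eq:main}.
The reconstruction map in our proof reruns $\Alg$ on the retained samples, completed by the $j$th row of a fixed table of simulated scenarios.
It depends on $\Prob$ only through this table.
The next theorem shows that some dependence on $\Prob$ is unavoidable.

\begin{theorem}\label{thm:sharp}
There is a stable symmetric PAC algorithm, with $X$ and $Z$ countable, that has the following property for infinitely many $N$.
Every variable-size scheme on $Z^N$ has expected size at least $N/3000$ under some $\Prob^N$.
\end{theorem}

In particular, the entry left open in~\cite[Table~I]{BJ25} is nonempty.
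We prove Theorem~\ref{thm:main} in the next three subsections, and Theorem~\ref{thm:sharp} in the fourth.

\subsection{A Hypercontractive Inequality}

Fix $\Prob$ and $N$.
All real functions below are bounded and measurable on $Z^N$, and $\|\cdot\|$ is the norm of $L^2(\Prob^N)$.
Let $M_i$ be the operator that integrates out coordinate $i$, and put
\[
L_i=\mathrm{Id}-M_i,\quad \Tn_i=M_i+\tfrac12L_i,\quad \Tn=\Tn_1\cdots\Tn_N.
\]
These operators commute.
We write $M_S=\prod_{i\in S}M_i$ and $L_S=\prod_{i\in S}L_i$.
Thus $M_{I^c}f$ is the conditional expectation of $f$ given $\vz_I$, and it is defined at every point.
The functions $f_U=L_UM_{U^c}f$, for $U\subseteq[N]$, are orthogonal and sum to $f$; this is the Efron--Stein decomposition~\cite[\S8.3]{OD14}.
Moreover,
\begin{equation}\label{eq:es}
\Tn f=\sum_U2^{-|U|}f_U,\qquad L_Sf=\sum_{U\supseteq S}f_U.
\end{equation}
Finally, let $Q_J(g)=\Exp\big[(M_J(g^2))^2\big]$.

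\begin{lemma}\label{lem:hyper}
$\Exp[(\Tn f)^4]\leq\sum_{S\subseteq[N]}(3/16)^{|S|}\,Q_{S^c}(L_Sf)$.
\end{lemma}

\begin{proof}
We first show that, for every $g$ and every $i\notin J$,
\begin{equation}\label{eq:step}
Q_J(\Tn_ig)\leq Q_{J\cup\{i\}}(g)+\tfrac3{16}Q_J(L_ig).
\end{equation}
Fix the coordinates outside $J\cup\{i\}$.
View $a=M_ig$ and $b=L_ig$ as vectors of $L^2(\Prob^J)$, whose norm we denote by $|\cdot|$.
Then $a$ does not depend on $z_i$, and $b$ has mean zero in $z_i$.
Expand
\[
|a+b/2|^4=\big(|a|^2+\langle a,b\rangle+|b|^2/4\big)^2.
\]
The term $2|a|^2\langle a,b\rangle$ has mean zero.
We also have $\langle a,b\rangle^2\leq|a|^2|b|^2$ and $\frac12|a||b|^3\leq\frac12|a|^2|b|^2+\frac18|b|^4$.
Hence
\begin{align*}
M_i|a+b/2|^4&\leq|a|^4+2|a|^2M_i|b|^2+\tfrac3{16}M_i|b|^4\\
&\leq\big(M_i|g|^2\big)^2+\tfrac3{16}M_i|b|^4,
\end{align*}
because $M_i|g|^2=|a|^2+M_i|b|^2$.
Integrating over the fixed coordinates gives~\eqref{eq:step}.

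Now start from $\Exp[(\Tn f)^4]=Q_\emptyset(\Tn f)$ and apply~\eqref{eq:step} to the coordinates in turn.
After $i$ steps, the upper bound is
\[
\sum_{S\subseteq[i]}(3/16)^{|S|}\,Q_{[i]\setminus S}(\Tn_{i+1}\cdots\Tn_NL_Sf).
\]
The case $i=N$ is the claim.
\end{proof}

The next lemma concerns events that stay unlikely when a few coordinates are fixed.
Such an event has little weight on the components with $|U|$ small.

\begin{lemma}\label{lem:level}
Let $k>0$, and let $B\subseteq Z^N$ be an event whose indicator $g$ satisfies $M_{I^c}\,g\leq2^{|I|-k}$ everywhere, for all $I\subseteq[N]$.
Then
\[
\sum_{|U|\leq k/16}\|g_U\|^2\leq2^{-k/8}\,\Prob^N[B].
\]
\end{lemma}

\begin{proof}
Fix $S\subseteq[N]$.
For $J\subseteq S$, Jensen's inequality gives
\[
M_{S^c}\big((M_Jg)^2\big)\leq M_{S^c\cup J}\,g\leq2^{|S|-k}.
\]
Since $L_Sg=\sum_{J\subseteq S}(-1)^{|J|}M_Jg$, the triangle inequality yields $M_{S^c}((L_Sg)^2)\leq4^{|S|}2^{|S|-k}$.

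Put $f=\Tn g$.
Then $L_Sf=2^{-|S|}\big(\prod_{i\notin S}\Tn_i\big)L_Sg$, and each $\Tn_i$ is an $L^2$ contraction in coordinate $i$.
Therefore $M_{S^c}((L_Sf)^2)\leq2^{|S|-k}$ everywhere, and so $Q_{S^c}(L_Sf)\leq2^{|S|-k}\|L_Sf\|^2$.
By Lemma~\ref{lem:hyper} and~\eqref{eq:es},
\begin{align*}
\Exp[(\Tn^2g)^4]&\leq2^{-k}\sum_S(3/8)^{|S|}\|L_Sf\|^2\\
&=2^{-k}\sum_U(11/32)^{|U|}\|g_U\|^2\leq2^{-k}\Prob^N[B].
\end{align*}
H\"older's inequality with exponents $4/3$ and $4$ now gives
\[
\sum_U4^{-|U|}\|g_U\|^2=\Exp[g\,\Tn^2g]\leq2^{-k/4}\Prob^N[B].
\]
To conclude, note that $4^{|U|}\leq2^{k/8}$ when $|U|\leq k/16$.
\end{proof}

\subsection{Small Influence Implies Small Resampling Complexity}

Let $\vz^{(i)}$ be obtained from $\vz\sim\Prob^N$ by redrawing its $i$th entry.
The \emph{total influence} of $F:Z^N\to X$ is
\[
\mathrm{Inf}(F)=\sum_{i=1}^N\Pr\big[F(\vz)\neq F(\vz^{(i)})\big].
\]

\begin{proposition}\label{prop:influence}
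Every measurable $F:Z^N\to X$ satisfies $\Exp\,\ell_F\leq32\,\mathrm{Inf}(F)+24$.
\end{proposition}

\begin{proof}
Suppose first that $F$ takes finitely many values.
Fix $k>0$ and a value $x$.
Let $h^x$ be the indicator of $\{F=x\}$, and let $B=\{F=x\}\cap\{\ell_F>k\}$.

The event $B$ satisfies the hypothesis of Lemma~\ref{lem:level}.
Indeed, fix $I$ and $\vz$.
If no $\vy\in B$ has $\vy_I=\vz_I$, then $M_{I^c}\one_B(\vz)=0$.
If some $\vy\in B$ does, then
\[
M_{I^c}\one_B(\vz)\leq M_{I^c}h^x(\vy)=p_I(\vy)<2^{|I|-k},
\]
because $\ell_F(\vy)>k$.

Let $W_x(k)=\sum_{|U|>k/16}\|h^x_U\|^2$.
Split the inner product $\Prob^N[B]=\Exp[\one_Bh^x]$ into the components with $|U|\leq k/16$ and the others.
The Cauchy--Schwarz inequality and Lemma~\ref{lem:level} give
\[
\Prob^N[B]\leq\sqrt{\Prob^N[B]}\,\Big(2^{-k/16}\|h^x\|+\sqrt{W_x(k)}\Big).
\]
Hence $\Prob^N[B]\leq2^{1-k/8}\|h^x\|^2+2W_x(k)$.
Summing over $x$ and integrating over $k>0$, we obtain
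\[
\Exp\,\ell_F\leq\frac{16}{\ln2}+32\sum_x\sum_U|U|\,\|h^x_U\|^2.
\]
By~\eqref{eq:es}, the inner sum equals $\sum_i\Exp[h^xL_ih^x]$, and
\[
\Exp[h^xL_ih^x]=\Pr\big[F(\vz)=x,\ F(\vz^{(i)})\neq x\big].
\]
The double sum is therefore $\mathrm{Inf}(F)$.
Since $16/\ln2<24$, the finite case follows.

For general $F$, let $F_m(\vz)$ record which of the first $m$ sets of a countable separating family contain $F(\vz)$.
Then $F_m$ has finite range and $\mathrm{Inf}(F_m)\leq\mathrm{Inf}(F)$.
As $m\to\infty$, each probability $p_I(\vz)$ for $F_m$ decreases to the one for $F$.
Thus $\ell_{F_m}$ increases to $\ell_F$, and monotone convergence completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Upper bound on $\Exp\,\ell_\Alg$.}
Let $x$ be the decision computed from $\vz$ without its $i$th entry.
If $x$ satisfies both $z_i$ and its replacement, stability and symmetry give $\Alg(\vz)=x=\Alg(\vz^{(i)})$.
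Each of these two constraints is violated with probability $R_\Prob(N-1)$.
Hence $\mathrm{Inf}(\Alg)\leq2NR_\Prob(N-1)$, and Proposition~\ref{prop:influence} applies.

\emph{The bound $NR_\Prob(N)\leq\Exp\,\ell_\Alg$.}
Let $v=V_\Prob(\Alg(\vz))$.
By consistency, $p_I(\vz)\leq(1-v)^{N-|I|}\leq2^{-v(N-|I|)}$.
It follows that $\ell_\Alg(\vz)\geq Nv$ for every $\vz$.

\emph{The bound $C_\Prob(N)\leq\Exp\,\ell_\Alg$.}
We use the standard device of sending the index of a successful random draw; see, e.g.,~\cite{HJMR10}.
Draw a table of independent rows $\mathbf{w}^1,\mathbf{w}^2,\ldots\sim\Prob^N$.
For a tuple $\vy$ of length $r\leq N$, define
\[
\rho(\vy,j)=\Alg(\vy,w^j_1,\ldots,w^j_{N-r}).
\]
Let $\kappa(\vz)$ be a smallest message $(\vz_I,j)$ with $\rho(\vz_I,j)=\Alg(\vz)$, with ties broken by a fixed order on the pairs $(I,j)$.
It exists because $(\vz,1)$ qualifies and only finitely many pairs have size at most $N$.
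So every table defines a scheme.

Fix $\vz$, and let $I$ attain the minimum in $\ell_\Alg(\vz)$.
By symmetry, each row reproduces $\Alg(\vz)$ from $\vz_I$ with probability $p_I(\vz)$.
The first successful index $j$ thus has mean $1/p_I(\vz)$.
By Jensen's inequality, the size of $\kappa(\vz)$, averaged over tables, is at most $\ell_\Alg(\vz)$.
By Fubini's theorem, some table gives expected size at most $\Exp\,\ell_\Alg$.

\emph{Proof of~\eqref{eq:lw}.}
Take any scheme and any $\theta\in(0,1]$.
For fixed $(I,j)$, the decision $x=\rho(\vz_I,j)$ is independent of $\vz_{I^c}$.
Therefore
\[
Y_{I,j}=e^{(N-|I|)V_\Prob(x)}\,\one[x\in z_i\text{ for all }i\notin I]
\]
has mean at most $1$.
The weights $\omega_{I,j}=\theta^{|I|}e^{-\theta N}/(2j^2)$ sum to at most $1$.
Hence $\Exp[\omega_{I,j}Y_{I,j}]\leq1$ also for the random pair $(I,j)$ selected by $\kappa$.
For this pair, $x=\Alg(\vz)$ and the indicator equals $1$.
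Jensen's inequality gives $\Exp[(N-|I|)V_\Prob(x)]\leq\Exp\ln(1/\omega_{I,j})$.
Using $|I|V_\Prob(x)\leq|I|$ and taking the infimum over schemes, we get
\[
NR_\Prob(N)\leq\theta N+1+(2+\ln(1/\theta))\,C_\Prob(N).
\]
If $c\leq1$, take $\theta=c$.
Otherwise $1<c\leq2$, and~\eqref{eq:lw} is trivial.

The last assertion of the theorem follows by taking suprema over $\Prob$ in~\eqref{eq:main} and~\eqref{eq:lw}.
\hfill$\blacksquare$

\begin{remark}
Neither hypothesis can be dropped.
The algorithm of~\cite[Sec.~III-B]{BJ25} returns $1+\sum_ia_i$ when the $i$th constraint forbids the value $a_i$.
It is symmetric and PAC.
If the $a_i$ are uniform on $\{(N+1)^u:u\in[K]\}$, each decision has probability at most $N!/K^N$, while only $O(K^{N-1})$ messages of size below $N$ can occur.
Letting $K\to\infty$ gives $\sup_\Prob C_\Prob(N)=N$.

Next, consider the constraints $x\geq a$, and return $\max_ia_i$ tagged with the list of samples up to the first maximum.
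This algorithm is stable and PAC.
For $a_i$ uniform on $[K]$, a decision with a tag of length $t$ has probability at most $K^{-t}$, and the tag length tends to be uniform on $[N]$ as $K\to\infty$.
The same count gives $\sup_\Prob C_\Prob(N)\geq N/2$.
\end{remark}

\subsection{Stable PAC Algorithm without a Distribution-Free Sublinear Scheme}

We prove Theorem~\ref{thm:sharp}.
The algorithm fits a polynomial to the samples, but cheaper decisions remain feasible until the polynomial is heavily overdetermined.
Each distribution then leaves at most four likely polynomials, as in list decoding, whereas a distribution-free scheme must be able to name all of them.

The problem has one \emph{level} for each integer $m\geq5$.
Put $n=m^3$ and $D=\lfloor n/40\rfloor$, and choose a prime $q\in[n,2n]$.
View the \emph{positions} $a\in[n]$ as elements of $\mathbb{F}_q$, and split them into $m^2$ \emph{blocks} of size $m$.
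Each position $a$ has two \emph{slots}, $(a,1)$ and $(a,2)$.
The constraints of level $m$ are $m^2$ \emph{tokens}, together with one \emph{reading} $(a,e,b)$ for each slot $(a,e)$ and each value $b\in\mathbb{F}_q$.

The decisions of level $m$ are listed below, with the constraints of that level that they violate.
\begin{enumerate}
\item For each token, a decision that violates only this token.
\item For each set $J$ of at least $m/2$ slots from one block, a decision that violates the readings with slot in $J$.
\item Each polynomial $f$ over $\mathbb{F}_q$ of degree less than $D$. It violates the readings $(a,e,b)$ with $b\neq f(a)$.
\item A decision that violates nothing.
\end{enumerate}
Every decision satisfies all constraints of lower levels and violates all constraints of higher levels.
Order the decisions by level, then by type, then arbitrarily, and let $\Alg$ return the first feasible one.
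This algorithm is stable and symmetric, and its output belongs to the highest sampled level.

If the output has level $m$ and type~2, then all $m^2$ tokens were sampled, so $m\leq\sqrt N$.
If it has type~3, then each block has fewer than $m/2$ unsampled slots.
In that case, more than $n/2$ positions have both slots sampled.

\begin{proposition}
$\Alg$ is PAC.
\end{proposition}

\begin{proof}
Fix $\epsilon\in(0,1)$ and $\Prob$.
The levels above the highest sampled one have mass greater than $\epsilon$ with probability at most $e^{-\epsilon N}$.
Call a decision \emph{bad} if the constraints of its own level that it violates have mass greater than $\epsilon$.
Outside the event above, an output that is not bad has risk at most $2\epsilon$.
At most $1/\epsilon$ levels contain bad decisions.
So it suffices to show that the probability of returning a bad decision of level $m$ tends to $0$ as $N\to\infty$, uniformly in $m$ and $\Prob$.

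A given bad decision is feasible with probability at most $e^{-\epsilon N}$.
At most $1/\epsilon$ decisions of type~1 are bad.
There are at most $m^24^m$ decisions of type~2, and they can be returned only if $m\leq\sqrt N$.
These two types contribute at most $(1/\epsilon+N4^{\sqrt N})e^{-\epsilon N}$.
The decision of type~4 is never bad.
If $n\leq\sqrt N$, type~3 contributes at most $q^De^{-\epsilon N}\leq(2\sqrt N)^{\sqrt N}e^{-\epsilon N}$.

It remains to treat type~3 when $n>\sqrt N$.
Let $g(a)$ be a value $b$ that maximizes $\Prob[\{(a,1,b)\}]$.
At most four polynomials agree with $g$ in at least $n/4$ positions.
Indeed, two distinct polynomials agree in fewer than $n/40$ positions, so five such agreement sets would cover more than $5n/4-10n/40=n$ positions.
These polynomials contribute at most $4e^{-\epsilon N}$.

To handle the others, condition on which samples are readings of level $m$, and on their slots.
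Their values are then independent.
For each position $a$ with both slots sampled, compare the first value seen in $(a,1)$ with the first value seen in $(a,2)$.
Set $Y_a=0$ if they differ, $Y_a=1$ if both equal $g(a)$, and $Y_a=2$ otherwise.
In slot $(a,1)$, each value other than $g(a)$ has conditional probability at most $1/2$.
Conditioning further on the value in $(a,2)$ shows that $\Exp Y_a\leq1$.
Hence $\Exp\prod_aY_a\leq1$.

If $\Alg$ returns a polynomial of level $m$ that agrees with $g$ in fewer than $n/4$ positions, then no $Y_a$ vanishes and at least $n/4$ of them equal $2$.
By Markov's inequality, this has probability at most $2^{-n/4}\leq2^{-\sqrt N/4}$.
All these bounds tend to $0$ uniformly in $m$ and $\Prob$.
\end{proof}

\begin{proposition}
For all large $m$ and $N=16n$, every scheme on $Z^N$ has expected size at least $N/3000$ under some $\Prob^N$.
\end{proposition}

\begin{proof}
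Level $m$ has $m^2+2nq$ constraints, and $2(m^2+2nq+1)\leq q^3$.
Hence at most $q^{3D/4}$ messages of size at most $D/4$ can be formed from them.
Since there are $q^D$ polynomials, some polynomial $f$ is not the reconstruction of any such message.

Let $\Prob$ spread mass $1/2$ uniformly over the tokens of level $m$, and mass $1/2$ uniformly over the $2n$ readings $(a,e,f(a))$.
The probability that a decision of level $m$ and type~1 or~2 is feasible is at most $m^2e^{-8m}+m^24^me^{-2m}=o(1)$.
Otherwise more than $n/2\geq D$ positions are sampled, so $\Alg$ returns $f$.
The expected size is thus at least $(1-o(1))D/4=(1-o(1))N/2560$.
\end{proof}

\begin{remark}
In the last proof, $f$ has risk zero, yet every tuple on which $\Alg$ returns $f$ has more than $N/16$ entries.
Theorem~\ref{thm:main} would therefore be false if we required $\rho=\Alg$, even with $\kappa$ depending on $\Prob$.
\end{remark}

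%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The dVC Dimension Characterizes PAC for Joint Constraints}
\label{sec:dvc}

One scenario often imposes many constraints, for example one per obstacle or per time step.
Let $\bar Z$ be the set of intersections of nonempty finite subfamilies of $Z$.
By Lemma~\ref{lem:clash}, a stable symmetric algorithm $\Alg$ extends to $\bar Z$ by
\[\textstyle
\bar\Alg(\bigcap S_1,\ldots,\bigcap S_N)=\Alg(S_1\cup\cdots\cup S_N).
\]

\begin{theorem}\label{thm:map}
For a stable symmetric algorithm $\Alg$, the following are equivalent:
\begin{itemize}
\item[(a)] $\Alg$ admits a compression map;
\item[(b)] $N_\circ(\epsilon,\beta)=O(1/\epsilon)$ for some, or equivalently every, fixed $\beta\in(0,1)$;
\item[(c)] $\bar\Alg$ is PAC;
\item[(d)] $\bar\Alg$ has finite dVC dimension.
\end{itemize}
If they fail, then for each $\beta\in(0,1)$ we have $N_\circ(\epsilon,\beta)\geq\frac1{7\epsilon}\ln\frac1\epsilon$ for all small $\epsilon$.
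\end{theorem}

When $Z$ is closed under intersection, $\bar\Alg=\Alg$, and we obtain an analogue of the fundamental theorem of binary classification.

\begin{corollary}\label{cor:closed}
Let $Z=\bar Z$, and let $\Alg$ be stable and symmetric.
Then being PAC, having finite dVC dimension, admitting a compression scheme of finite capacity, and admitting a compression map are all equivalent.
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:map}}

Call a finite set $T\subseteq Z$ \emph{irreducible} if $\Alg(S)\neq\Alg(T)$ for every $S\subsetneq T$.
Every finite set contains an irreducible subset with the same decision.
So a compression map of capacity $d$ exists if and only if all irreducible sets have size at most $d$.
By stability, if $T$ is irreducible, then
\begin{equation}\label{eq:irr}
S\subsetneq T\ \Longrightarrow\ \Alg(S)\text{ violates a member of }T.
\end{equation}

\emph{(a) implies (b) for every $\beta$.}
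This is the leave-one-out argument of~\cite{CC05}.
Let $d$ be the capacity, and draw $N+1$ samples.
By stability, removing a sample outside the compression does not change the decision.
Hence at most $d$ samples are violated by the decision computed from the others.
Exchangeability gives $R_\Prob(N)\leq d/(N+1)$, and Markov's inequality gives $N_\circ(\epsilon,\beta)\leq\lceil d/(\epsilon\beta)\rceil$.

\emph{If (a) fails, the lower bound holds, so (b) fails for every $\beta$.}
We first show that the sizes of irreducible sets have no large gaps; a similar count appears in~\cite[\S1.2]{HS26}.
Let $T$ be irreducible of size $s\geq2$.
For $z\in T$, choose an irreducible $T_z\subseteq T\setminus\{z\}$ with $\Alg(T_z)=\Alg(T\setminus\{z\})$.
By~\eqref{eq:irr}, this decision violates $z$ and no other member of $T$.
In particular, these $s$ decisions are distinct.
By Lemma~\ref{lem:clash}, any distinct $z,z'\in T$ then satisfy $z\in T_{z'}$ or $z'\in T_z$.
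Therefore $(s-1)/2\leq|T_z|<s$ for some $z$.

Now let $t=\lfloor1/(3\epsilon)\rfloor\geq1$, and let $T$ be a smallest irreducible set of size $s\geq t$.
By the above, $s\leq2t<1/\epsilon$.
Let $\Prob$ be uniform on $T$.
By~\eqref{eq:irr}, the risk is at least $1/s>\epsilon$ unless all of $T$ is sampled.
By the coupon collector's theorem, $\lfloor\frac12s\ln s\rfloor$ draws cover $T$ with probability tending to $0$ as $s\to\infty$.
Thus $N_\circ(\epsilon,\beta)\geq\frac12t\ln t\geq\frac1{7\epsilon}\ln\frac1\epsilon$ for all small $\epsilon$.

\emph{(a) implies (c), which implies (d).}
Compress $S_1\cup\cdots\cup S_N$ to at most $d$ constraints, and for each of them keep one set $S_i$ that contains it.
By stability, the kept sets give the same decision.
So $\bar\Alg$ has a compression map of capacity $d$.
It is therefore PAC, and PAC implies finite dVC dimension.

\emph{(d) implies (a).}
Let $k\geq1$ and $r=k2^k$.
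We show that an irreducible set $T$ with $|T|\geq r^k$ yields $k$ joint constraints shattered by $\bar\Alg$.
Fix a surjection $\phi:T\to[r]^k$, draw $a\in[r]^k$ uniformly, and put
\[
S_j=\{z\in T:\phi_j(z)\neq a_j\},\qquad S_E=\bigcup_{j\in E}S_j
\]
for $j\in[k]$ and $E\subseteq[k]$.
Each $S_j$ is nonempty, and each $S_E$ misses the nonempty set $\phi^{-1}(a)$.
By~\eqref{eq:irr}, $\Alg(S_E)$ violates some $z_E\in T$, which we choose as a function of $(a_i)_{i\in E}$.
For $j\notin E$, the probability that $z_E\notin S_j$ is then $1/r$.

There are $k2^{k-1}<r$ pairs $(E,j)$ with $j\notin E$.
So for some $a$, the decision $\Alg(S_E)$ violates $\bigcap S_j$ whenever $j\notin E$.
It satisfies $\bigcap S_j$ whenever $j\in E$.
Hence the $k$ constraints $\bigcap S_j$ are distinct and shattered.
If the dVC dimension of $\bar\Alg$ is less than $k$, we conclude that $\Alg$ has a compression map of capacity less than $(k2^k)^k$.
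\hfill$\blacksquare$

\subsection{Algorithms That Are Not Stable}

Rules that select a central point of the feasible set are generally not stable.
The dVC dimension still governs them, after two adjustments.
First, we impose the shattering condition on nonempty tuples only, since otherwise the single value $\Alg()$ could make the dimension zero.
We call the result the \emph{dVC$^+$ dimension}.
Second, we say that $\Alg$ is \emph{PAC on average} if
\[
\lim_{K\to\infty}\ \sup_\Prob\ \frac1K\sum_{N=1}^KR_\Prob(N)=0.
\]
Equivalently, $\Alg$ becomes PAC when it is run on a prefix of the samples of uniformly random length.

\begin{theorem}\label{thm:unstable}
Let $Z=\bar Z$, and suppose that $\Alg(\vz)$ depends only on $\bigcap_iz_i$.
Then $\Alg$ is PAC on average if and only if its dVC$^+$ dimension is finite.
\end{theorem}

\begin{proof}
If a set of size $2K$ is shattered, the uniform distribution on it has $R_\Prob(N)\geq1/2$ for all $N\in[K]$.
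This proves necessity.

For sufficiency, choose $k\geq2$ such that no set of size $k$ is shattered, and let $\delta>0$.
By Erd\H{o}s's theorem~\cite{Erd64}, there is an integer $L$ such that every subset of $[L]^k$ of density greater than $\delta^k$ contains a \emph{box} $\prod_j\{a_j,b_j\}$ with $a_j<b_j$ for all $j$.

Fix $\Prob$ and $n\geq1$.
Draw independently $n$ initial samples and $k$ streams $z^j_1,\ldots,z^j_L$, $j\in[k]$.
For $\vi\in[L]^k$, let $x_\vi$ be the decision computed from the initial samples and the first $i_j-1$ samples of each stream $j$.
\emph{Mark} $\vi$ if $x_\vi$ violates $z^j_{i_j}$ for every $j$.
With $\sigma(\vi)=\sum_j(i_j-1)$, independence and Jensen's inequality give
\[
\Pr[\vi\text{ is marked}]=\Exp\big[V_\Prob(x_\vi)^k\big]\geq R_\Prob(n+\sigma(\vi))^k.
\]

Suppose that all points of a box $\prod_j\{a_j,b_j\}$ are marked.
Let $y$ be the intersection of the samples used for $x_{(a_1,\ldots,a_k)}$, and put
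\[
y_j=y\cap z^j_{a_j}\cap\cdots\cap z^j_{b_j-1}\in Z.
\]
For nonempty $E\subseteq[k]$, the decision computed from $(y_j)_{j\in E}$ is $x_\vi$, where $i_j=b_j$ for $j\in E$ and $i_j=a_j$ otherwise.
For $j\notin E$, this decision violates $z^j_{a_j}$, and hence $y_j$.
So $y_1,\ldots,y_k$ are distinct and shattered, a contradiction.

The marked set thus always has density at most $\delta^k$.
By Jensen's inequality again, $L^{-k}\sum_\vi R_\Prob(n+\sigma(\vi))\leq\delta$.
Averaging over $n\in[K]$ and using $0\leq\sigma(\vi)\leq kL$, we get
\[
\frac1K\sum_{N=1}^KR_\Prob(N)\leq\delta+\frac{kL}K.
\]
Since $L$ does not depend on $\Prob$ and $\delta$ is arbitrary, $\Alg$ is PAC on average.
\end{proof}

\begin{remark}
The averaging is needed.
Let the decisions be subsets $x\subseteq\Ne$, with one constraint $F\subseteq x$ for each finite $F\subseteq\Ne$.
Return the union of the sampled sets $F$ if its size is a power of $3$, and return $\Ne$ otherwise.
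Uniform distributions on many singletons give risk close to $1$ at $N=3^i$, so the algorithm is not PAC.
If $F_1,F_2,F_3$ were shattered, then $|F_1|$, $|F_2|$ and $|F_1\cup F_2|$ would be powers of $3$, with the last one strictly largest.
This is impossible, so the dVC$^+$ dimension is at most $2$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Two Examples of Application}

Suppose that a transmitter selects the lowest channel $x\in\{0,1,\ldots\}$ that is free in all sampled scenarios.
If each scenario blocks one channel, this is the algorithm of~\cite[Sec.~III-C]{BJ25}.
The constraints blocking $0,\ldots,s-1$ form an irreducible set for every $s$.
By Theorem~\ref{thm:map}, the sample complexity is at least of order $\epsilon^{-1}\ln\epsilon^{-1}$.
This order is attained, by a union bound over the at most $1/\epsilon$ channels of risk above $\epsilon$.
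If instead a scenario may block any finite set of channels, the same theorem shows that the rule is not PAC.

Next, let $Z$ consist of the compact convex subsets of the unit ball of $\mathbb{R}^n$ that contain a fixed, possibly unknown, ball of radius $r$.
Let $\Alg$ return the centroid of the feasible set.
This rule is not stable.
By Gr\"unbaum's inequality~\cite{Gru60}, a convex subset of a convex body that misses its centroid has at most a fraction $1-1/e$ of its volume.
If $z_1,\ldots,z_k$ are shattered, then each $z_{j+1}$ misses the centroid of $z_1\cap\cdots\cap z_j$, so $r^n\leq(1-1/e)^{k-1}$.
The dVC$^+$ dimension is therefore at most $1+2.2\,n\ln(1/r)$, and Theorem~\ref{thm:unstable} shows that the rule is PAC on average.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}

For stable symmetric scenario decision algorithms, low risk and compressibility imply each other, for each distribution and without any non-degeneracy assumption.
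The PAC property corresponds to sublinear average compression, and the sample complexity $O(1/\epsilon)$ corresponds to compression maps.
When constraints can be imposed jointly, the two regimes coincide and the dVC dimension characterizes them.

Two questions remain open.
We do not characterize non-stable algorithms outside the setting of Theorem~\ref{thm:unstable}.
We also do not know the best bound on the capacity of a compression map in terms of the dVC dimension $k$ of $\bar\Alg$; our proof gives $2^{O(k^2)}$.

\end{document}
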